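\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}{Problem}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{Integer programs with nearly totally unimodular matrices:\\ the general case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic, strongly polynomial-time algorithm for integer programs whose coefficient matrix has bounded subdeterminants and can be made totally unimodular by deleting a constant number of rows and columns. Aprile, Fiorini, Joret, Kober, Seweryn, Weltge and Yuditsky obtained this when the remaining matrix is the transpose of a network matrix. They left open network matrices and $3$-sums, and we settle both.

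The proof has three steps. First, we replace the additional rows by one constraint in a finite abelian group. Second, we run a dynamic program along Seymour's decomposition, and show that in a cographic block the $3$-sums do not destroy the structure found by Aprile et al. Third, we solve the graphic blocks by induction on the group. This rests on a new theorem about group-labelled digraphs: either every group element is the total label of some disjoint directed cycles, or deleting boundedly many vertices confines the labels of all directed cycles to a proper subgroup.
\end{abstract}

\section{Introduction}

Since integer programming is NP-hard, one looks for parameters that govern the difficulty of an instance. The number of variables \cite{Lenstra}, the number of equations \cite{EW} and the block structure of the matrix \cite{KLL} are by now well understood. The largest subdeterminant is not. Consider
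\begin{equation}\label{IP}
\max\{p^\intercal x : Mx\le b,\ x\in\Z^n\},\tag{IP}
\end{equation}
where the integer matrix $M$ is \emph{totally $\Delta$-modular}, that is, all its subdeterminants have absolute value at most $\Delta$. For $\Delta=1$ the matrix is totally unimodular (TU) and linear programming suffices. Artmann, Weismantel \& Zenklusen \cite{AWZ} solved the case $\Delta=2$, and \eqref{IP} is conjectured to be solvable in polynomial time for every fixed $\Delta$.

For $\Delta\ge3$, only special classes are known to be tractable. Fiorini, Joret, Weltge \& Yuditsky \cite{FJWY} handled matrices with two nonzeros per row or per column. Kober \cite{Kober} extended the row version to allow a constant number of further rows and columns; see McFarland \cite{McFarland} for another extension. N\"agele, N\"obel, Santiago \& Zenklusen \cite{NSZ,NNSZ} studied TU systems with congruency constraints, and obtained randomized feasibility algorithms for small moduli.

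Aprile et al.\ \cite{AFJ} proposed the class of \emph{nearly totally unimodular} matrices, which become TU when a constant number of rows and columns are deleted. They proved the conjecture when the remaining matrix is the transpose of a network matrix. In view of Seymour's decomposition theorem \cite{Seymour}, they identified two obstacles to the full class: network matrices and $3$-sums.

\subsection{Main contribution}

We prove the conjecture for all nearly totally unimodular matrices.

\begin{theorem}\label{main}
For all fixed $k$ and $\Delta$, there is a deterministic, strongly polynomial-time algorithm that solves \eqref{IP} whenever $M$ is totally $\Delta$-modular and becomes totally unimodular after deleting at most $k$ rows and $k$ columns.
\end{theorem}

This contains the main theorem of \cite{AFJ}, and the objective is arbitrary. In particular, a maximum profit perfect matching with a prescribed number of red edges in a bipartite graph can be found deterministically in polynomial time if the natural formulation has bounded subdeterminants, as predicted in \cite[Section~7]{AFJ}. The known route to such problems goes through exact matching \cite{MVV,NSZ}, and its running time depends polynomially on the magnitude of the profits. We use no exact matching algorithm, randomized or deterministic (for the latter, see the preprint \cite{Du}).

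\subsection{Approach}

We start from the observation of \cite{AFJ} that every circuit of the TU part has bounded weight with respect to the additional rows. It allows us to trade these rows for a constraint in a finite abelian group $\Gamma$. We then decompose the TU part, and summarize each piece by a table that records its optimum for every interface value and every group element.

In a cographic block we use the decomposition theorem of \cite{AFJ} for graphs without a rooted $K_{2,t}$-minor. The difficulty is that a solution may cross many $3$-sums on which the weight is not a function of the interface. We show that almost all of them are crossed in one direction that is known in advance, which restores submodularity.

In a graphic block we look at the cheap cycles of the residual digraph. If their labels can be confined to a proper subgroup at little expense, we cut the digraph into balls and recurse on that subgroup. If they cannot, we must assemble a cheap solution from cycles that may all intersect one another. The next theorem makes this possible. The \emph{label} of a walk, or of a family of cycles, is the sum of the labels of its arcs.

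\begin{theorem}\label{cycles}
For every $\kappa$ there is $\tau=\tau(\kappa)\ge 1$ with the following property. If the arcs of a digraph $D$ are labelled by an abelian group $\Gamma$ of order at most $\kappa$, then
\begin{enumerate}[label=(\roman*)]
\item every element of $\Gamma$ is the label of a (possibly empty) family of vertex-disjoint directed cycles, or
\item there are a proper subgroup $H$ and a set $S$ of at most $\tau$ vertices such that every directed cycle of $D-S$ has its label in $H$.
\end{enumerate}
\end{theorem}

The closest results we know are the Erd\H os--P\'osa theorems for directed cycles \cite{RRST}, for directed odd cycles (half-integral) \cite{KKKX}, and for undirected group-labelled graphs \cite{HJW}. Our proof is algebraic and uses no grid theorem.

\section{Overview}

Throughout, \emph{bounded} means bounded in terms of $k$ and $\Delta$. We write $\one_S$ and $\one_v$ for incidence vectors. Results of \cite{AFJ} are numbered as in the arXiv version.

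\subsection{Circuits and equality form}

A \emph{circuit} of $A$ is a primitive integer vector of $\ker A$ with minimal support. If $A$ is TU, its circuits have entries $0,\pm1$, and every integer vector of $\ker A$ is a sum of circuits that are \emph{conformal}, that is, lie in a common orthant. We call $Wx$ the \emph{weight} of $x$.

\begin{problem}\label{exact}
Fix $k,\Delta,N$. Given a TU matrix $A$, a matrix $W\in\Z^{k\times n}$ with $\|Wx\|_\infty\le\Delta$ for all circuits $x$ of $A$, and integer vectors $c,d,\ell,u$ with $\|\ell\|_\infty,\|u\|_\infty\le N$, solve
\[
\min\{c^\intercal x: Ax=0,\ Wx=d,\ \ell\le x\le u,\ x\in\Z^n\}.
\]
\end{problem}

By \cite[Sections 2.1--2.3, Proposition 5]{AFJ}, an instance of Theorem~\ref{main} reduces in strongly polynomial time to polynomially many instances of Problem~\ref{exact} with $N$ bounded. One guesses the deleted variables, adds slack variables, and translates by an integer point near an optimum of the linear relaxation. This reduction holds for every TU matrix. By Frank \& Tardos \cite{FT}, we may further assume that all numbers have polynomially many bits in $n$. So a polynomial-time algorithm for Problem~\ref{exact} suffices.

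\subsection{From equations to a group constraint}

For positive integers $m_1,\dots,m_k$, let $\Gamma=\prod_i\Z/m_i\Z$ and $\kappa=|\Gamma|$. The \emph{label} $\gamma(x)$ of $x$ is the image of $Wx$ in $\Gamma$.

\begin{problem}\label{group}
Fix also $m_1,\dots,m_k$. Solve Problem~\ref{exact} with $Wx=d$ replaced by $\gamma(x)=h^*$, for a given $h^*\in\Gamma$.
\end{problem}

\begin{proposition}\label{reduce}
For suitable bounded $m_1,\dots,m_k$, Problem~\ref{exact} reduces to Problem~\ref{group} in polynomial time.
\end{proposition}

In Problem~\ref{group} we perturb $c$ lexicographically, so that distinct integer points between $\ell$ and $u$ have distinct costs. As in \cite{NSZ}, we often use that any $\kappa$ elements of $\Gamma$ have a nonempty subfamily with sum zero.

\subsection{Cells and tables}

We view $A$ as a multiset $E$ of vectors. Such a configuration is \emph{regular} if its circuits have entries $0,\pm1$. Connectivity refers to its matroid. For $Y\subseteq E$ let $U(Y)=\spn(Y)\cap\spn(E\setminus Y)$.

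A \emph{frame} of $Y$ is a set $T$ spanning $U(Y)$ such that $E\cup T$ is regular, and which is either a single nonzero vector or a \emph{triangle} $\{e,f,g\}$ with $e+f+g=0$ spanning a plane. A \emph{cell} is a set with a frame. The complement of a cell is a cell with the same frame. The \emph{torso} of a partition of $E$ into cells is the disjoint union of their frames. The \emph{table} of a cell $Y$ is
\[
\Phi_Y(\beta,h)=\min\{c^\intercal x: x\in\Z^Y,\ \ell\le x\le u\text{ on }Y,\ Ax=\beta,\ \gamma(x)=h\},
\]
for $\beta\in\Z T$ and $h\in\Gamma$. We call $Ax$ the \emph{interface} of $x$. A pair $(\beta,h)$ with finite value is an \emph{entry}. A table has polynomially many entries, and we store the optimal vector of each.

\begin{proposition}\label{decomp}
Let $E$ be connected, $|E|\ge2$ and $e_0\in E$. In polynomial time one can find a laminar family of cells that contains $E-e_0$ and all singletons and has the following properties. For every non-singleton member $Y$, with maximal proper submembers (\emph{children}) $Y_1,\dots,Y_q$ and with $Y_0=E\setminus Y$, the torso of $Y_0,\dots,Y_q$ is
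\begin{enumerate}[label=(\alph*)]
\item graphic, or
\item the ten-element matroid $R_{10}$, or
\item the cographic matroid of a graph $G$ that arises from a simple $3$-connected graph $G_0$ by subdividing each edge at most twice, where each triangle frame consists of the edges at a vertex of degree three, its \emph{center}.
\end{enumerate}
Moreover, for a member $Y$ with frame $\{e\}$, the configuration $Y+e$ is connected. For a member with a triangle frame, $(Y+e+g)/g$ is connected for any two vectors $e,g$ of the frame.
\end{proposition}

\begin{proposition}\label{cographic}
In case (c), the table of $Y$ can be computed from those of its children in polynomial time.
\end{proposition}

\begin{proposition}\label{graphic}
The same holds in case (a).
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{reduce} it suffices to solve Problem~\ref{group}. In each connected component with at least two vectors, we compute the tables bottom-up. We use Propositions~\ref{cographic} and~\ref{graphic}, and complete enumeration in case (b). The tables of $E-e_0$ and $\{e_0\}$ then give the optimum of the component for every label. Components with one vector are trivial. A dynamic program over the labels combines the components.
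\end{proof}

\subsection{Outline}

Sections~\ref{s:cong} to~\ref{s:gra} prove Propositions~\ref{reduce} to~\ref{graphic}, in this order. Section~\ref{s:str} proves Theorem~\ref{cycles} and a companion lemma, both of which are used in Section~\ref{s:gra}.

\section{Circuits and congruences}\label{s:cong}

Proposition~\ref{reduce} expresses a convexity of the value function along cosets of a lattice. This phenomenon was found for block-structured programs by Ligthart \cite{Ligthart} and by Kouteck\'y, Lassota \& Ligthart \cite{KLL}. We give a direct proof for our setting.

Define $m_k,\dots,m_1$ in this order. Given $m_{i+1},\dots,m_k$, call a multiset of vectors from $\{-\Delta,\dots,\Delta\}^k$ \emph{$i$-neutral} if coordinate $j$ of its sum is zero for $j<i$ and divisible by $m_j$ for $j>i$. By Dickson's lemma, there are finitely many minimal nonempty $i$-neutral multisets. Let $a\ge1$ bound the absolute value of coordinate $i$ of their sums, and put $m_i=a\cdot a!$.

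Every $i$-neutral multiset whose sum is at least $2m_i$ in coordinate $i$ has an $i$-neutral part whose sum is exactly $m_i$ in that coordinate. Indeed, split it into minimal $i$-neutral parts and keep those that are positive in coordinate $i$. Group parts with equal value into bundles of value $a!$. The leftover has value less than $m_i$, so there are at least $a$ bundles.

\begin{proof}[Proof of Proposition~\ref{reduce}]
Let $Q$ be the convex hull of the feasible points of Problem~\ref{group}, where $h^*$ is the image of $d$. We claim that $Q\cap\{x:Wx=d\}$ is the convex hull of the feasible points of Problem~\ref{exact}.

A rational point of this polytope is the average of feasible points $x_1,\dots,x_r$ of Problem~\ref{group}. Suppose that all $Wx_s$ agree with $d$ in the coordinates before $i$, but not in coordinate $i$. Then there are $s,t$ with $(Wx_s)_i>d_i>(Wx_t)_i$. Decompose $x_s-x_t$ into conformal circuits. Their weights form an $i$-neutral multiset with sum at least $2m_i$ in coordinate $i$. Let $v$ be the sum of an $i$-neutral part of value $m_i$, and replace $x_s,x_t$ by $x_s-v,x_t+v$.

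This preserves the average, feasibility for Problem~\ref{group}, and the first $i-1$ coordinates of the weights. It decreases $\sum_s|(Wx_s)_i-d_i|$. Eventually all weights equal $d$, which proves the claim.

An algorithm for Problem~\ref{group} optimizes linear functions over $Q$. By the equivalence of optimization and separation \cite{GLS}, we can find an optimal vertex of $Q\cap\{x:Wx=d\}$, or detect that this set is empty, in polynomial time.
\end{proof}

\section{Dealing with $3$-sums}\label{s:sums}

\subsection{Exchanges in a table}

\begin{lemma}\label{line}
Let $Y$ be a cell with frame $T$. If an independent set $I\subseteq Y$ spans a nonzero vector $v\in U(Y)$ that is parallel to no vector of $T$, then $I$ spans $U(Y)$.
\end{lemma}

\begin{proof}
Here $T=\{e,f,g\}$. If $I$ does not span $U(Y)$, then $I+e$ is independent. The circuit in $I+e+f$ has entries $0,\pm1$, so $v$ is parallel to $e-f$. Likewise $v$ is parallel to $e-g=2e+f$, which is impossible.
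\end{proof}

\begin{lemma}\label{exchange}
Let $p,p'$ be entries of $\Phi=\Phi_Y$. There are \emph{steps} $s_1,\dots,s_r\in\Z T\times\Gamma$ with sum $p'-p$, and numbers $c_1,\dots,c_r$ with sum $\Phi(p')-\Phi(p)$, such that
\begin{equation}\label{E}
\Phi\Big(p+\sum_{i\in I}s_i\Big)\le\Phi(p)+\sum_{i\in I}c_i\qquad\text{for all }I\subseteq[r].
\end{equation}
The nonzero first components of the steps all equal $e$ or all equal $-e$ if $T=\{e\}$. If $T$ is a triangle, they lie in $\{e,-f\}$ for some distinct $e,f\in T$.
\end{lemma}

\begin{proof}
Let $x,x'$ attain the two entries. If $T$ is a triangle, we can write $A(x'-x)=\alpha e-\alpha'f$ with distinct $e,f\in T$ and integers $\alpha,\alpha'\ge0$. Decompose $(x'-x,-\alpha,\alpha')$ into conformal circuits of $Y+e+f$. By Lemma~\ref{line}, none uses both $e$ and $f$. The interfaces, labels and costs of their restrictions to $Y$ give the $s_i$ and $c_i$. Adding any subset of these restrictions to $x$ respects the bounds, which gives \eqref{E}. The case $T=\{e\}$ is the same.
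\end{proof}

Adding \eqref{E} for $I$ and for its complement, we obtain
\begin{equation}\label{E2}
\Phi\Big(p+\sum_{i\in I}s_i\Big)+\Phi\Big(p'-\sum_{i\in I}s_i\Big)\le\Phi(p)+\Phi(p').
\end{equation}

\subsection{Proof of Proposition~\ref{decomp}}

Related forms of Seymour's decomposition appear in \cite{DK,AF}. We use the following standard facts, all of which are algorithmic \cite{Seymour,Oxley,Schrijver}.
\begin{enumerate}[label=(S\arabic*)]
\item A connected regular configuration with at least three vectors is a tree of $2$-sums of $3$-connected regular pieces.
\item If a $3$-connected regular configuration has a partition $(X_1,X_2)$ with $|X_1|,|X_2|\ge4$ whose spans meet in a plane, then this plane contains a triangle $T$ with $X_1\cup T$ and $X_2\cup T$ regular. If there is no such partition, the configuration is graphic, cographic or $R_{10}$.
\item If two regular configurations share a vector or a triangle, and their spans meet only in its span, then their union is regular.
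\item Regular configurations with the same matroid are linearly equivalent, up to negating vectors.
\end{enumerate}

Root the tree of (S1) at the piece containing $e_0$. The vectors of a piece stand for cells with one-vector frames, one of which contains $e_0$. We refine each piece separately. This is enough, because $2$-sums preserve regularity and connectivity. Pieces with three vectors are graphic, so we may assume that $E$ is simple and $3$-connected.

Start with $E-e_0$ and the singletons. We keep two invariants: $E$ together with all frames is regular, and every further member $Y$ has a triangle frame and contains no vector of $U(Y)$.

Consider a torso of rank at least three. Let $(X_1,X_2)$ be a partition of its simplification, and let $U=\spn X_1\cap\spn X_2$. Every frame lies in the span of one side, so we can distribute the cells to the two sides. The spans of the two resulting subsets of $E$ meet inside $U$. If $X_i\not\subseteq U$, then side $i$ receives at least two cells whose frames are not inside $U$, because each frame is spanned by the other frames. Since $E$ is $3$-connected, it follows that the simplification is $3$-connected.

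We apply two rules to such torsos for as long as possible.
\begin{enumerate}
\item If the simplification has a partition as in (S2), distribute the cells so that those with frames inside $U$ go with $Y_0$. Add the union of the other side to the family, with frame $T$. (A plane holds at most three directions, so neither $X_i$ lies in $U$.)
\item Suppose that two frames span the same plane $U$. If both belong to children, add their union. Otherwise, add the union of all children whose frames are not inside $U$. In both cases reuse the existing triangle as the frame.
\end{enumerate}
The new set $Y'$ is a union of at least two children, but not of all. We have $U(Y')\subseteq U$, with equality by $3$-connectivity. A vector of $U$ lying in a child $Y_j\subseteq Y'$ would lie in $U(Y_j)$, so $Y_j$ would be a singleton with frame inside $U$. The rules exclude this. With (S3), the invariants are preserved. A laminar family has fewer than $2|E|$ members, so the process stops.

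Torsos of rank at most two are graphic. By (S2), the simplification of any other torso is graphic, $R_{10}$, or the cographic matroid of a simple $3$-connected graph $G_0$. Since $R_{10}$ has no triangle and $E$ is simple, the second case gives (b).

In the third case, triangles are $3$-edge cuts of $G_0$. If both shores of such a cut had at least two vertices, each would span at least three edges. The edges of one shore together with one cut edge would then give a partition as in (S2). So each triangle is the set of edges at a vertex, and by the second rule these vertices are distinct for distinct frames. Hence a parallel class contains at most two vectors from triangles and at most one other vector. Subdividing the edges accordingly gives (c).

For the last statement, $Y+e$ is a part of a $2$-sum when the frame is $\{e\}$, and so it is connected. For a triangle frame, suppose that $(Y+e+g)/g$ has a component $Y'$ avoiding $e$. Then $U(Y')\subseteq\spn(g)$. By $3$-connectivity, $Y'$ is a single vector parallel to $g$, contrary to the invariant.\qed

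\section{Algorithm for cographic torsos}\label{s:cog}

Let $Y,Y_0,\dots,Y_q$ and $G$ be as in case (c), and let $T_j$ be the frame of $Y_j$. The \emph{terminals} of $Y_j$ are the two ends of its frame, or the three neighbors of its center. By (S4), the linear dependencies in the torso are the potential differences of an orientation of $G$. So $y\in\Z^{V(G)}$ gives each cell an interface
\[
\beta_j(y)=(y_p-y_q)e\qquad\text{or}\qquad\beta_j(y)=y_pe+y_qf+y_rg,
\]
where $p,q$ or $p,q,r$ are its terminals and signs are absorbed into the frame. Vectors $\beta_j\in\Z T_j$ have sum zero if and only if they arise in this way. Following \cite{AFJ}, a \emph{docset} is a vertex set $S$ such that $S$ and its complement induce connected subgraphs. The circuits of the torso are the signed cuts of docsets.

\subsection{Links and their weights}

For $e\in\pm T_j$, an \emph{$e$-link} of $Y_j$ is a vector $x\in\R^{Y_j}$ with independent support and $Ax=e$. By regularity its entries are $0,\pm1$. The link is \emph{thin} if its support spans only one line of $U(Y_j)$. The directions $\pm e$ are \emph{rigid} if all thin $e$-links have the same weight.

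Let $x$ be a circuit of $A$ that uses $Y_j$ but is not contained in it. Its parts inside and outside $Y_j$ have independent supports, and these cannot both span a plane of $U(Y_j)$. By Lemma~\ref{line}, the restriction of $x$ to $Y_j$ is therefore a link.

Adapting a term of \cite{AFJ}, we call a child \emph{tame} if its frame is a single rigid vector, or a triangle with at least two rigid vectors.

\begin{lemma}\label{tame}
Every child $Y_j$ has a thin link in every direction. If $Y_j$ is tame, there is a linear map $L_j$ such that $Wx=L_j(Ax)$ for all $x\in\R^{Y_j}$ with $Ax\in U(Y_j)$.
\end{lemma}

\begin{proof}
We use \cite[Lemma 30]{AFJ}: in a connected regular configuration, a weight function that vanishes on all circuits through a given vector vanishes on the whole kernel. For a frame $\{e\}$, apply this to $Y_j+e$.

For a triangle with $e$ and $f$ rigid, let $L_j$ map $e$ and $f$ to the weights of their thin links. By Lemma~\ref{line}, each circuit of $(Y_j+e+g)/g$ through $e$ restricts to a thin link in direction $\pm e$ or $\pm f$. So $Wx-L_j(Ax)$ vanishes on these circuits, and hence whenever $Ax\in U(Y_j)$.

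Suppose there is no thin $e$-link. Repeat the argument with the zero weight function and a functional $L$ with $L(e)=1$ and $L(f)=0$. It shows that $L$ vanishes on $U(Y_j)$, which is false.
\end{proof}

We define a linear map $L_j$ on $U(Y_j)$ for the other cells too. For a child that is not tame, let $L_j$ agree with the weight of some thin link on each vector of a basis contained in $T_j$. We include the rigid vector in this basis if there is one. For $Y_0$, fix a basis of $Y_0$ and let $L_0(\beta)$ be the weight of the representation of $\beta$ in it.

Every thin $e$-link $x$ of a child satisfies
\begin{equation}\label{dev}
\|Wx-L_j(e)\|_\infty\le3\Delta.
\end{equation}
To see this, let $L'(\beta)$ be the weight of the representation of $\beta$ in a fixed basis of $E\setminus Y_j$. A thin $e$-link minus the representation of $e$ is a circuit, so its weight is within $\Delta$ of $L'(e)$. Hence $L_j$ and $L'$ differ by at most $2\Delta$ on each frame vector, and \eqref{dev} follows.

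Define $a\colon V(G)\to\Z^k$ by $\sum_{j\ge0}L_j(\beta_j(y))=\sum_vy_v\,a(v)$. Note that $\sum_va(v)=0$. Put $\Delta'=2\Delta+12k\Delta^2$.

\begin{lemma}\label{few}
\begin{enumerate}[label=(\roman*)]
\item Let $x$ be a circuit contained in $Y$ but in no child. For all but at most $2k\Delta$ children, the restriction of $x$ to $Y_j$ is zero, or is an $e$-link of weight $L_j(e)$ with $e$ rigid.
\item Let $S$ be a docset. For all but at most $4k\Delta$ children, $\beta_j(\one_S)$ is zero or rigid. Moreover, $\|\sum_{v\in S}a(v)\|_\infty\le\Delta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take at most one link $x_j$ in each cell. The linear dependencies on the union of their supports correspond to the tuples of vectors $v_j\in U(Y_j)\cap\spn(\supp x_j)$ with sum zero.

(i) Replacing links of $x$ by thin links in the same directions can only shrink these subspaces, so the result is again a circuit. Each exceptional child has a thin link whose weight differs from that of the link of $x$. If there are $r$ such children, then at least $r/k$ of the differences are nonzero in the same row of $W$. Choosing always the larger option, or always the smaller one, gives two circuits whose weights differ by at least $r/k$. Thus $r\le2k\Delta$.

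(ii) The nonzero vectors $\beta_j(\one_S)$ are sums over disjoint parts of the cut of $S$, so their dependencies form a space of dimension at most one. Choose thin links with these interfaces in the children, and the link on the fixed basis in $Y_0$. Their sum is a $0,\pm1$ vector of $\ker A$ whose support has nullity at most two. So it is a sum of at most two circuits, and its weight has norm at most $2\Delta$. As in (i), at most $4k\Delta$ children can offer two different weights. The last bound now follows from \eqref{dev}.
\end{proof}

\subsection{Rooted $K_{2,t}$-models}

Given a set $R$ of \emph{roots}, a \emph{rooted $K_{2,t}$-model} is a minor model of $K_{2,t}$ in which each of the $t$ branch sets on the large side contains a root. We need two results of Aprile et al.

\begin{theorem}[{\cite[Lemma 43 and Theorem 9]{AFJ}}]\label{source}
\begin{enumerate}[label=(\roman*)]
\item Let a $2$-connected graph have integer vertex weights with sum zero, and let the roots be the vertices of nonzero weight. If there is a rooted $K_{2,t}$-model, then some docset has weight at least $t/4$.
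\item For fixed $t$, given a $3$-connected rooted graph with no rooted $K_{2,t}$-model, one can compute the following in polynomial time: a rooted tree-decomposition whose adhesion and numbers of children are bounded in terms of $t$, and for each bag $B$ a list that contains $S\cap R\cap B$ for all docsets $S$.
\end{enumerate}
\end{theorem}

Call a child \emph{semi-rigid} if its frame is a triangle with exactly one rigid vector. Name its terminals $p_j,q_j,r_j$ so that the rigid vector is the edge at $r_j$. Let
\[
R=\{v:a(v)\neq0\}\cup\{p_j:Y_j\text{ is semi-rigid}\}.
\]

\begin{lemma}\label{bags}
In polynomial time we can compute a rooted tree-decomposition of $G$ with bounded adhesion and bounded numbers of children, in which the terminals of each cell lie in a common bag. We can also compute, for each bag $B$, a list that contains $S\cap R\cap B$ for all docsets $S$ of $G$.
\end{lemma}

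\begin{proof}
Suppose that $(G,R)$ has a rooted $K_{2,t}$-model, where $t=8(k+1)\Delta'+1$. Then $t/(k+1)$ of its rooted branch sets meet the support of one coordinate of $a$, or $t/(k+1)$ of them contain some $p_j$. The first case contradicts Theorem~\ref{source}(i) and Lemma~\ref{few}(ii).

In the second case, sum the vectors $\one_{p_j}-\one_{q_j}$ over a uniformly random set of semi-rigid children. Each $p_j$ gets a nonzero weight with probability at least $1/2$. So for some choice, $t/(2k+2)$ of the branch sets contain a vertex of nonzero weight. A docset separating $p_j$ from $q_j$ has a non-rigid interface at $Y_j$, so all docsets have weight at most $4k\Delta\le\Delta'$. This is again a contradiction.

Let $R_0$ consist of $R\cap V(G_0)$ and both ends of each edge of $G_0$ that is subdivided by a root. It is the union of two root sets that each arise by contracting subdividing vertices into one end. Hence $(G_0,R_0)$ has no rooted $K_{2,2t}$-model, and we apply Theorem~\ref{source}(ii) to it. Put the subdividing vertices of each edge into one bag containing both ends.

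Let $S$ be a docset of $G$. If $S$ or its complement consists of subdividing vertices, there are polynomially many possibilities. Otherwise $S\cap V(G_0)$ is a docset of $G_0$, and an edge with both ends on one side has its subdividing vertices on that side. Fewer than $t$ edges subdivided by a root have ends on different sides, since they form a rooted model. So the lists extend to $G$ with polynomial size.

Finally, add the three neighbors of each center to all bags containing that center. This is still a tree-decomposition. A center lying in only one bag already has its neighbors there, so each bag gains boundedly many vertices. We extend its list in all possible ways on these vertices.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Proposition~\ref{cographic}]
Fix a pair $(\beta,h)$, and let $z$ be the optimal vector for $\Phi_Y(\beta,h)$, assuming it exists. By linear programming, compute the optimal integer vector $x^\circ$ with interface $\beta$ and unrestricted label. Translate the instance and all tables so that $x^\circ=0$.

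Decompose $z$ into conformal circuits. Each has positive cost, and none of their nonempty subfamilies has label zero, since removing it would improve $z$. So there are fewer than $\kappa$ of them. Each lies in a child, or has the interfaces $\beta_j(\one_S)$ of some docset $S$. Let $y^*$ be the sum of these vectors $\one_S$.

Let $F$ be the set of children that contain one of the circuits or are exceptional for one in Lemma~\ref{few}(i). Then $|F|\le\kappa(2k\Delta+1)$. We guess $F$ and the entries used by $z$ on $F$. For $y\in\{0,\dots,\kappa\}^{V(G)}$, define a cost $\Psi_j(y)$ for each cell, equal to $\infty$ unless specified below.
\begin{itemize}
\item For $Y_0$, it is $0$ if $y$ is constant on the terminals.
\item For a child in $F$, it is the guessed cost if $\beta_j(y)$ is the guessed interface.
\item For any other child, it is the table value at interface $\beta_j(y)$ and label $L_j(\beta_j(y))$. Here we require $y_{p_j}=y_{q_j}$ if the child is semi-rigid, and that $y$ is constant on the terminals if it has no rigid direction.
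\end{itemize}
Every $y$ with finite total cost yields a vector of $\Z^Y$ with that cost and the right interface. Its label is $\sum_vy_va(v)$ plus a constant determined by the guess. For the right guess, $y^*$ yields $z$.

Once $y$ is fixed on the roots among its terminals, each $\Psi_j$ is submodular. This is clear for difference constraints. For a semi-rigid child, $y_{p_j}$ and hence $y_{q_j}$ are fixed, and only one variable remains. For a tame child, $\Psi_j(y)$ is the minimum of the table over all labels. Given $y$ and $y'$, the vector $\max(y'-y,0)$ orders the terminals as $y'-y$ does, with gaps that are no larger. So its interface is a partial sum of the steps of Lemma~\ref{exchange}, and \eqref{E2} gives submodularity.

Assign each cell and each root to one bag of Lemma~\ref{bags} that contains it. In each bag, enumerate the values of $y$ on its adhesion sets and on its roots. On the roots it suffices to try sums of fewer than $\kappa$ members of the list. For each choice, minimize the sum of the assigned $\Psi_j$ over the remaining variables. This is submodular minimization on a product of chains, which takes polynomial time \cite{CCJK}.

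The label contributed by the bag is determined by the choice. So dynamic programming over the tree, with the values on an adhesion set and a partial label as its state, finds $z$ in polynomial time.
\end{proof}

\section{Algorithm for graphic torsos}\label{s:gra}

\subsection{Flows through cells}

By (S4), we may identify the vectors of a graphic torso with vectors $\one_v-\one_u$ on a vertex set $V$. Each child then has two or three terminals. So Proposition~\ref{graphic} reduces to the following problem.

\begin{problem}\label{flow}
Fix a finite abelian group $\Gamma$. We are given a set $V$ and a set $J$ of \emph{cells}. Each cell $j$ has a set $V_j\subseteq V$ of two or three terminals, and an integer table $\Phi_j$ whose entries $(\beta,h)\in\Z^{V_j}\times\Gamma$ satisfy $\sum_v\beta(v)=0$ and are listed explicitly. An \emph{assignment} picks one entry per cell. Its \emph{total} is the sum of these entries, and its cost is the sum of their values. We assume:
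\begin{itemize}
\item[(E)] any two entries of a table are joined by steps as in \eqref{E}, whose first components are conformal and are zero or of the form $\one_v-\one_u$;
\item[(U)] distinct assignments whose totals have the same first component have distinct costs.
\end{itemize}
Find a cheapest assignment with a given total $(b^*,h^*)$.
\end{problem}

Property (E) comes from Lemma~\ref{exchange}, and (U) from the perturbation of $c$. We solve Problem~\ref{flow} in polynomial time by induction on $\kappa=|\Gamma|$. In this section, \emph{bounded} refers to $\kappa$, and cycles are directed.

By \eqref{E2}, each function $\beta\mapsto\min_h\Phi_j(\beta,h)$ is M-convex. Thus M-convex intersection \cite[Chapters 8 and 10]{Murota} finds in polynomial time an optimal assignment with unrestricted label, if one exists. It also finds $\pi\in\Z^V$ such that each chosen entry minimizes $\Phi_j(\beta,h)-\pi^\intercal\beta$. This solves the case $\kappa=1$.

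In general, subtract $\pi^\intercal\beta$ and translate, so that
\[
b^*=0,\qquad\Phi_j\ge0,\qquad\Phi_j(0,0)=0.
\]
We may assume that $h^*\ne0$ and that an optimal assignment $z$ exists. Its cost $\OPT$ is positive by (U).

Let $D$ be the digraph on $V$ with an arc from $u$ to $v$ of label $h$ and cost $\Phi_j(\one_v-\one_u,h)$ for each such entry of each cell. Decompose each $z_j$ into as few steps as possible by (E), starting from $(0,0)$. No nonempty set of steps of one cell has sum $(0,0)$: by \eqref{E} its numbers $c_i$ would sum to zero, and we could drop it. Each step $s_i$ is an entry with $0\le\Phi_j(s_i)\le c_i$.

Steps with first component zero are called \emph{idle}. The others are arcs of $D$ and form a circulation, which we split into cycles. We call these the \emph{arcs} and \emph{cycles of $z$}. Their total cost is at most $\OPT$. There are fewer than $\kappa$ cycles and idle steps in all. Otherwise a subfamily has label zero, and removing it contradicts optimality and (U).

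\subsection{Choosing a subgroup and a metric}

Let $\tau=\tau(\kappa)$ be as in Theorem~\ref{cycles}. The next lemma is proved in Section~\ref{s:cheap}. A \emph{fractional packing} gives nonnegative weights to cycles so that the cycles through each vertex have total weight at most $1$.

\begin{lemma}\label{cheap}
There are $\nu$ and $\eta$, depending only on $\kappa$, with the following property. Let $D$ be a $\Gamma$-labelled digraph with nonnegative costs, and let $H$ be a subgroup. Suppose there is a fractional packing of total weight at least $\nu$, using cycles of cost at most $\rho$ with labels outside $H$. Then the union of these cycles has a subgraph of cost at most $\eta\rho$ in which no $\tau$ vertices meet all cycles with label outside $H$.
\end{lemma}

Put $K=2^\kappa\eta$. By trying polynomially many powers of two, we guess $\rho$ with
\[
\kappa K\rho<\OPT\le2\kappa K\rho.
\]
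Call $h\in\Gamma$ \emph{frequent} if $\Phi_j(0,h)\le K\rho$ for at least $\kappa^2$ cells, and let $H_0$ be the subgroup generated by the frequent elements. Reserve $\kappa$ such cells for each frequent $h$, with no cell reserved twice. Let $J_0$ consist of the reserved cells and the cells with $\Phi_j(0,h)\le K\rho$ for some infrequent $h$. Then $|J_0|\le\kappa^2+\kappa^3$.

For an arc $e$, let $\lambda_0(e)$ be its cost divided by $\rho$, plus $1$ if its cell is in $J_0$. For a subgroup $H$, consider the linear program
\begin{equation}\label{LP}
\min\Big\{\sum_vy_v:\ y\ge0,\ \ \lambda_0(C)+\sum_{v\in C}y_v\ge1\text{ for all cycles $C$ with label outside }H\Big\}.
\end{equation}
Its constraints can be separated by shortest paths in the \emph{covering digraph} on $V\times\Gamma$. There, an arc $uv$ of label $h'$ leads from $(u,h)$ to $(v,h+h')$ for every $h$.

\begin{lemma}\label{metric}
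For some proper subgroup $H\supseteq H_0$, the value of \eqref{LP} is at most $\nu$.
\end{lemma}

\begin{proof}
Suppose not. By duality, every proper $H\supseteq H_0$ has a fractional packing as in Lemma~\ref{cheap} that avoids the cells of $J_0$. The union of the resulting subgraphs has cost at most $K\rho$. Apply Theorem~\ref{cycles} to this union, with labels in $\Gamma/H_0$. Outcome (ii) is excluded. So we obtain disjoint cycles of cost at most $K\rho$ whose label is $h^*$ modulo $H_0$.

These cycles may use several arcs of one cell $j$. As $|V_j|\le3$, two such arcs are consecutive, say $uv$ and $vw$. Apply \eqref{E2} to their entries and the step with first component $\one_u-\one_v$. We obtain an entry $(0,h)$ and an entry with first component $\one_w-\one_u$, with the same sum and no larger cost. Since $j\notin J_0$, the label $h$ is frequent, and we discard $(0,h)$.

Repeating this gives an assignment of cost at most $K\rho$ that avoids $J_0$ and has total $(0,h^*)$ modulo $H_0$. Every element of $H_0$ is a sum of fewer than $\kappa$ frequent elements. So the reserved cells correct the label, and the final cost is at most $\kappa K\rho<\OPT$. This is a contradiction.
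\end{proof}

Fix such an $H$ and an optimal $y$. Give each arc $e=uv$ the \emph{length} $\lambda_0(e)+(y_u+y_v)/2$. Then every closed walk of length less than $1$ has its label in $H$. The arcs of $z$ have total length at most the bounded number
\[
\Lambda=2\kappa K+3\kappa(\kappa^2+\kappa^3)+\kappa\nu.
\]

\subsection{Balls and states}

We cut along balls, in the manner of region growing \cite{LR,Seymour95}. For $t\in V$ and $r\in[1/20,1/10]$, the \emph{balls} are
\[
\In(t,r)=\{v:\dist(v,t)\le r\}\qquad\text{and}\qquad\Out(t,r)=\{v:\dist(t,v)\le r\}.
\]
There are polynomially many. The radii for which a given arc enters $\In(t,r)$ have measure at most its length, and $z$ leaves a set as often as it enters. So for each $t$ there is an in-ball $\In(t)$ that is crossed by at most $40\Lambda$ arcs of $z$. Similarly there is such an out-ball $\Out(t)$. A set has \emph{order $i$} if it is a Boolean combination of at most $i$ of these particular balls.

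Cover the vertices on the cycles of $z$ by subpaths $P_1,\dots,P_q$ of these cycles, each of length at most $1/20$. We can do this with a bounded number $q\ge1$ of possibly empty paths.

For $X\subseteq V$, let $J(X)$ be the set of cells with at least two terminals in $X$. Disjoint sets $X$ have disjoint sets $J(X)$. A \emph{state} is a tuple $(X,F,b,h)$. Here $X$ is a Boolean combination of at most $3q$ arbitrary balls, $F$ is a set of boundedly many cells, $b\in\Z^V$ has bounded $1$-norm, and $h\in\Gamma$. The bounds are those that arise below, so there are polynomially many states. An assignment is \emph{admissible} for the state if its total is $(b,h)$, it is zero outside $J(X)\setminus F$, and all its first components are supported in $X$.

Let $X$ have order $3q$, and let $F(X)$ be the set of cells that contain an arc of $z$ crossing $X$. This set has bounded size. For any bounded $F\supseteq F(X)$, let $z[X,F]$ agree with $z$ on $J(X)\setminus F$ and be zero elsewhere. Its first components are supported in $X$. Its total $(b,h)$ has bounded norm, since $b$ is balanced by boundedly many cells of $z$.

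The assignment $z[X,F]$ is the unique cheapest one admissible for $(X,F,b,h)$, because any other could be substituted into $z$. We write $z[X]=z[X,F(X)]$.

\subsection{Recursing inside small balls}

Let $O=\In(t,r)\cap\Out(t,r')$ have at least two vertices. Then $y_v\le1/5$ for all $v\in O$. Let $\varphi(v)$ be the label of a shortest path from $t$ to $v$. Consider an arc $e=uv$ inside $O$ with $\lambda_0(e)\le1/2$. The closed walks $t\to u\to v\to t$ and $t\to v\to t$ have length at most $9/10$. Hence the label of $e$ is $\varphi(v)-\varphi(u)$ modulo $H$.

For $j\in J(O)\setminus J_0$, we restrict the table in two stages. First keep only the entries with $\beta$ supported in $O$ and $\|\beta\|_\infty<\kappa$. There are at most $4\kappa^3$ of them. So there is $\theta_j$ with $2^{-4\kappa^3-1}\rho\le\theta_j\le\rho/2$ such that none has its value in $(\theta_j,2\theta_j]$. Then keep only the entries of value at most $\theta_j$.

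Property (E) survives. Partial sums of steps pass the first stage by conformality. They have value at most $2\theta_j$ by \eqref{E2}, and hence at most $\theta_j$.

In particular, a kept entry $(\beta,h)$ is a sum of steps of value at most $\rho/2$. These are arcs as above, or idle steps with frequent labels. Therefore $h-\sum_v\beta(v)\varphi(v)\in H$. Taking this element as the new label gives an instance of Problem~\ref{flow} over the smaller group $H$.

For every state $(O,F,b,h)$, we solve this instance by induction, on the cells $J(O)\setminus(F\cup J_0)$ and with the corresponding total.

Now let $O=\In(t)\cap\Out(t)$. Let $F$ consist of $F(O)$, $J_0$ and the boundedly many cells in which $z$ costs more than $2^{-4\kappa^3-1}\rho$. Then $z[O,F]$ uses only kept entries, so it is among the outputs. Thus \emph{some output differs from $z[O]$ in boundedly many cells}. If $|O|=1$, then $z[O]$ is zero.

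\subsection{The dynamic program}

For each state we store the cheapest admissible assignment seen so far. We start from the zero assignment and the outputs of the recursive calls.

In one \emph{round}, we try all triples $\sigma_1,\sigma_2,\sigma_3$ of stored assignments and all triples of disjoint sets $X_1,X_2,X_3$ that occur in states. We copy $\sigma_i$ on $J(X_i)$, put zero elsewhere, and then change boundedly many cells in all possible ways. Each result is offered to all states for which it is admissible. A round takes polynomial time.

Call $X$ \emph{solved} once $z[X]$ is stored. It then stays stored. After one round, all sets $\In(t)\cap\Out(t)$ are solved.

Suppose that $X$ is the disjoint union of $X_1,X_2,X_3$, and that each $X_i$ lies in a solved set $X_i'$, all these sets having order $3q$. Then $X$ is solved after one more round. Indeed, $z[X]$ and $z[X_i']$ agree on $J(X_i)$ outside $F(X)\cup F(X_i')$. A cell in no $J(X_i)$ on which $z[X]$ is nonzero either contains an idle step or lies in some $F(X_i)$.

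\begin{claim}
For $i=0,\dots,q$, every set $X$ of order $3(q-i)$ that avoids $P_{i+1},\dots,P_q$ is solved after $(i+1)(|V|+2)$ rounds.
\end{claim}

\begin{proof}
For $i=0$, the assignment $z[X]$ is nonzero only on cells with idle steps. Let $i\ge1$, and let $P_i$ have vertices $t_1,\dots,t_s$ in this order. Put $U_0=\varnothing$ and $U_a=X\cap\In(t_a)$. Since $P_i$ has length at most $1/20$, the set $U_a$ contains all of $t_1,\dots,t_a$ that lie in $X$, and $\Out(t_a)$ contains $t_a,\dots,t_s$.

Split $U_a$ into
\[
U_a\cap U_{a-1},\qquad(U_a\setminus U_{a-1})\cap\Out(t_a),\qquad(U_a\setminus U_{a-1})\setminus\Out(t_a).
\]
The first part lies in $U_{a-1}$, and the second in $\In(t_a)\cap\Out(t_a)$. The third has order $3(q-i)+3$ and avoids $P_i,\dots,P_q$, so it is solved by induction. Hence $U_1,\dots,U_s$ are solved in consecutive rounds. Finally, $X\setminus U_s$ avoids $P_i,\dots,P_q$, so one more round solves $X$.
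\end{proof}

For $i=q$ and $X=V$, the claim says that $z$ is found. Wrong guesses of $\rho$ produce only valid assignments, so we return the cheapest one with total $(0,h^*)$ over all guesses. Each call makes polynomially many recursive calls, and the recursion has depth at most $\log_2\kappa$. This proves Proposition~\ref{graphic}.\qed

\section{Structure of digraphs that miss a label}\label{s:str}

\subsection{Characters and determinants}

For a character $\chi$ of $\Gamma$ and an arc, walk or family of cycles $Q$, write $\chi(Q)$ for the value of $\chi$ on the label of $Q$. Take a variable $x_e$ for each arc. Let $A_\chi$ be the matrix whose $(v,u)$-entry is $\sum_{e=uv}x_e\chi(e)$. As is classical,
\[
P_\chi(D):=\det(I-A_\chi)=\sum_{\mathcal C}(-1)^{|\mathcal C|}\chi(\mathcal C)\prod_{e\in\mathcal C}x_e,
\]
where $\mathcal C$ ranges over the families of disjoint cycles. Thus $P_\chi(D)=P_\psi(D)$ if and only if $\chi$ and $\psi$ agree on all cycles.

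If no family has label $h$, then $\sum_\chi\overline{\chi(h)}P_\chi(D)=0$. So Theorem~\ref{cycles} follows from the next proposition, with $H$ the kernel of $\chi/\psi$.

\begin{proposition}\label{indep}
There is a nondecreasing sequence $(\tau_j)$ with the following property. If $X$ is a set of $j$ characters whose polynomials $P_\chi(D)$ are linearly dependent over $\C$, then two distinct characters of $X$ agree on all cycles of $D-S$, for some $S$ with $|S|\le\tau_j$.
\end{proposition}

We use induction on $j$. The case $j=1$ is vacuous, with $\tau_1=0$. Let $j\ge2$, let $s$ be the number $s(j,1)$ of Claim~\ref{columns} below, and put $\tau_j=2s+1+2(j+1)\tau_{j-1}$.

Suppose that $(D,X)$ is a counterexample. By induction, the relation
\begin{equation}\label{rel}
\sum_{\chi\in X}\alpha_\chi P_\chi(D)=0
\end{equation}
has no zero coefficient. Setting variables to zero shows that it holds in every subgraph of $D$. Call a cycle \emph{active} if the characters of $X$ are not all equal on it.

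\begin{claim}\label{haven}
If $|S|\le2s+1$, then exactly one strong component $B(S)$ of $D-S$ contains an active cycle.
\end{claim}

\begin{proof}
There is at least one, since $(D,X)$ is a counterexample. Suppose that a strong component $D_1$ and the remainder $D_2$ of $D-S$ both contain active cycles. Then $P_\chi(D-S)=P_\chi(D_1)P_\chi(D_2)$.

Keep only one active cycle of $D_1$. Choose its variables so that $P_\chi(D_1)$ vanishes for some characters of $X$ but not for all. Then \eqref{rel} becomes a nontrivial relation among fewer than $j$ of the $P_\chi(D_2)$. By induction, deleting $\tau_{j-1}$ vertices makes two of them equal.

As long as the distinct polynomials on $D_2$ are dependent, induction lets us merge two more in the same way. So after deleting at most $(j+1)\tau_{j-1}$ vertices, they are independent. Do the same in $D_1$.

Products of independent polynomials in disjoint variables are independent. So \eqref{rel} forces two characters to have the same polynomial on both sides. We have deleted at most $\tau_j$ vertices, a contradiction.
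\end{proof}

Note that $B(S')\subseteq B(S)$ for $S\subseteq S'$, and that any two characters of $X$ differ on some cycle of $B(S)$.

\subsection{Opening the cycles along a path}

We use a standard construction of a path that meets all members of a bramble; see, for instance, \cite{KK}. Let $F$ be a longest path whose last vertex $w$ is its only vertex in $B(S_1)$, for some $S_1$ with $|S_1|\le s$.

The path $F$ meets $B(S)$ whenever $|S|\le s$. Otherwise, since $B(S)$ and $B(S_1)$ both contain $B(S\cup S_1)$, we could extend $F$ inside $B(S_1)$ until it first reaches $B(S)$.

Put $D'=D-V(F)$. For $Z\subseteq V(D')$ with $|Z|\le s$, let $B'(Z)=B(Z\cup S_1\cup\{w\})$. This is a strongly connected subgraph of $D'-Z$. Let $L$ be the set of vertices of $D'$ with an arc into $F$. Following paths inside $B(S_1)$ and inside $B(Z)$, respectively, we see that
\begin{itemize}
\item some out-neighbor $r$ of $w$ reaches $B'(\varnothing)$ in $D'$, and
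\item $B'(Z)$ reaches $L$ in $D'-Z$ whenever $|Z|\le s$.
\end{itemize}

From now on, $A_\chi$ refers to $D'$. Let $K_\chi=(I-A_\chi)^{-1}$, a matrix over the field $\C(x)$ of rational functions. For $l\in L$, fix a walk $Q_l$ that goes from $l$ into $F$, follows $F$ to $w$, and ends with an arc $wr$. Define
\[
k_\chi(v)=\big(\chi(Q_l)\,K_\chi(l,v)\big)_{l\in L}\in\C(x)^L.
\]

Let $\xi$ be the product of the variables on $Q_l$. The polynomial of $D'\cup Q_l$ is $P_\chi(D')\big(1-\xi\chi(Q_l)K_\chi(l,r)\big)$. Comparing coefficients of $\xi$ in \eqref{rel}, for each $l$, gives
\begin{equation}\label{open}
\sum_{\chi\in X}\alpha_\chi P_\chi(D')\,k_\chi(r)=0.
\end{equation}
We show that these vectors are in fact independent.

\subsection{Linked sets}

A set $Z$ \emph{shields} a vertex $v$ if $D'-Z$ has no path from $v$ to $B'(Z)$. In particular, $Z$ shields its own vertices. A set $R$ is \emph{linked} if no set of fewer than $|R|$ vertices shields all of it. Thus $\{r\}$ is linked.

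\begin{claim}\label{menger}
\begin{enumerate}[label=(\roman*)]
\item If the submatrix $K_\chi[R',R]$ has rank less than $t$, then some set of fewer than $t$ vertices meets all paths from $R$ to $R'$ in $D'$.
\item If $2t\le s$, then every vertex set $P$ contains a linked set of size $t$ or is shielded by a set of fewer than $t$ vertices.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Otherwise Menger's theorem gives $t$ disjoint paths, each meeting $R$ and $R'$ only in its ends. Setting the variables to $1$ on these paths and to $0$ elsewhere exhibits a nonzero $t\times t$ minor.

(ii) Suppose $P$ has no linked subset of size $t$, and let $R$ be a largest linked subset of size less than $t$. Let $N(Z)$ be the set of vertices not shielded by $Z$. Let $\partial N$ be the set of vertices outside $N$ with an arc into $N$. Then $\partial N(Z)\subseteq Z$, and $|\partial N|$ is submodular in $N$.

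Among the sets $Z$ of size at most $|R|$ that shield $R$, choose one with $N(Z)$ minimal. For $v\in P\setminus R$, some $Z'$ of size at most $|R|$ shields $R+v$. Let $N$ be the union or the intersection of $N(Z)$ and $N(Z')$. Then $\partial N\subseteq Z\cup Z'$ and $B'(Z\cup Z')\subseteq N$, so $\partial N$ shields every vertex outside $N$.

For the union, this gives $|\partial N|\ge|R|$, as $R$ is linked. By submodularity, the intersection has $|\partial N|\le|R|$. Minimality now yields $N(Z)\subseteq N(Z')$, so $Z$ shields $v$. Hence $Z$ shields $P$.
\end{proof}

\begin{claim}\label{columns}
Let $s(1,t)=t$ and $s(i,t)=\max\{s(i-1,t),\,s(i-1,it+1),\,3(it+1)\}$. Suppose that $Y\subseteq X$ has size $i$, that $R$ is linked of size $t$, and that $s\ge s(i,t)$. Then the vectors $k_\chi(v)$ with $\chi\in Y$ and $v\in R$ are linearly independent over $\C(x)$.
\end{claim}

\begin{proof}
Let $i=1$. For any $Z$ with $|Z|<t$, some vertex of $R$ reaches $B'(Z)$, and hence $L$, in $D'-Z$. So Claim~\ref{menger}(i) gives the result.

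Let $i\ge2$, and suppose that
\[
\sum_{\chi\in Y}\sum_{v\in R}u_\chi(v)k_\chi(v)=0
\]
is a nontrivial relation. By induction, every $u_\chi$ is nonzero. Extend $u_\chi$ by zeros and put $\phi_\chi=K_\chi u_\chi$. Let $U$ be the span of the $it$ vectors in the relation.

Differentiate the relation with respect to $x_e$, for an arc $e=ab$ of $D'$. Since $\partial K_\chi=K_\chi(\partial A_\chi)K_\chi$, and the derivatives of the $u_\chi$ contribute an element of $U$, we get
\begin{equation}\label{deriv}
\sum_{\chi\in Y}\chi(e)\,\phi_\chi(a)\,k_\chi(b)\in U.
\end{equation}

We remove two kinds of degenerate vertices. First, let $Z_\chi$ be the set where $\phi_\chi$ vanishes. The matrix $K_\chi[Z_\chi,R]$ has a nontrivial kernel. So some set $S_\chi$ of fewer than $t$ vertices meets all paths from $R$ to $Z_\chi$. As $R$ is linked, $B'(S_\chi)$ avoids $Z_\chi$.

Second, fix $\chi_0\in Y$. Let $P$ be the set of vertices $b$ for which the vectors $k_\chi(b)$, $\chi\in Y-\chi_0$, are dependent modulo $U$. Each $b\in P$ gives a nontrivial combination of these vectors that lies in $U$. If $P$ had a linked subset of size $it+1$, induction would show that these $it+1$ combinations are independent, although $\dim U\le it$. So by Claim~\ref{menger}(ii), some set $S'$ of at most $it$ vertices shields $P$.

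Let $B=B'(R\cup S'\cup\bigcup_\chi S_\chi)$, and let $b\in B$. Since $b\notin P$, the linear relations modulo $U$ among the vectors $k_\chi(b)$, $\chi\in Y$, form a space of dimension at most one. By \eqref{deriv}, this space contains $(\chi(e)\phi_\chi(a))_{\chi\in Y}$ for every arc $e=ab$ of $D'$. Since $b\notin R$, we have $\phi_\chi(b)=\sum_{e=ab}x_e\chi(e)\phi_\chi(a)$. So the space also contains $(\phi_\chi(b))_{\chi\in Y}$.

No $\phi_\chi$ vanishes on $B$. Therefore every arc $e=ab$ of $B$ satisfies
\[
\frac{\phi_\chi(b)}{\phi_\psi(b)}=\frac{\chi(e)}{\psi(e)}\cdot\frac{\phi_\chi(a)}{\phi_\psi(a)}\qquad\text{for all }\chi,\psi\in Y.
\]
Multiplying around a cycle shows that $\chi$ and $\psi$ agree on every cycle of $B$. This contradicts the remark after Claim~\ref{haven}.
\end{proof}

Claim~\ref{columns} with $Y=X$ and $R=\{r\}$ contradicts \eqref{open}. This proves Proposition~\ref{indep} and Theorem~\ref{cycles}.\qed

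\subsection{Finding a cheap subgraph}\label{s:cheap}

\begin{proof}[Proof of Lemma~\ref{cheap}]
Put
\[
n_0=\tau\kappa+1,\quad\nu'=2(\tau+1)^2\kappa n_0,\quad\nu=\tau(\tau+1)^2(\nu'+1),\quad\eta=1+3(\tau+1)n_0.
\]
If the packing contains $\tau+1$ disjoint cycles, take their union. Otherwise some cycle $C_0$ of the packing meets cycles of total weight at least $\nu/\tau$. Assign each such cycle $C$ to a vertex $v(C)$ that it shares with $C_0$.

Each vertex receives weight at most $1$. So $C_0$ contains $(\tau+1)^2$ disjoint subpaths, called \emph{intervals}, that each receive weight at least $\nu'$. Group them into $\tau+1$ disjoint subpaths, called \emph{stretches}, of $\tau+1$ intervals each.

Fix a stretch, and let $\varphi(v)$ be the label of its part up to $v$. For each of its intervals, independently draw an assigned cycle with probability proportional to its weight. Two of the drawn cycles always meet. So there are intervals $I$ and $I'$, with $I$ first, whose cycles $C$ and $C'$ meet with probability at least $(\tau+1)^{-2}$.

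When they meet, walk from $v(C')$ along $C'$ to $C$, and then along $C$ to $v(C)$. We may also first go once around $C'$. Both walks cost at most $3\rho$, and both can be closed along the stretch. The two closed walks differ by the label of $C'$, so one has its label outside $H$. Hence some fixed $h\notin H$ occurs as such a label with probability at least $(\tau+1)^{-2}\kappa^{-1}$.

In the covering digraph, the walks for $h$ lead from $\{(v,\varphi(v)):v\in I'\}$ to $\{(v,\varphi(v)+h):v\in I\}$. Shorten them to paths. A given vertex lies on $C\cup C'$ with probability at most $2/\nu'$. Scaling the probabilities by $\nu'/2$ therefore gives a flow of value at least $n_0$ that respects unit vertex capacities. By integrality of minimum cost flows, there are $n_0$ disjoint paths between these two sets, of total cost at most $3\rho n_0$.

Take the union of $C_0$ and the projections of these paths, over all stretches. Its cost is at most $\eta\rho$. Any $\tau$ vertices miss some stretch. They have at most $\tau\kappa$ copies in the covering digraph, so they also miss one of the $n_0$ paths of that stretch. This path and the stretch contain a closed walk of label $h\notin H$, and hence a cycle with label outside $H$.
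\end{proof}

\section{Discussion}

Theorem~\ref{main} settles the bounded subdeterminant conjecture for nearly totally unimodular matrices. The conjecture for arbitrary totally $\Delta$-modular matrices remains open. We close with three remarks.

First, the exponent of our running time grows very quickly with $k$ and $\Delta$. We do not know whether the problem is fixed-parameter tractable, even in the cographic case.

Second, Sections~\ref{s:gra} and~\ref{s:str} never use the bound on the weights of circuits. It enters only in the reduction to a group constraint and in the cographic torsos.

Third, as explained in \cite{AFJ}, matroid minor theory points to low-rank perturbations of frame matrices and their transposes as the essential cases of the conjecture. A natural next step is to extend Theorem~\ref{cycles} from digraphs to bidirected graphs.

\end{document}
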